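# Trading moments for cell size in histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments of the noise are needed to choose among histogram estimators, when all candidate partitions are built from the same cells of at least $N$ design points and $N$ is fixed. Consider collections with $O(D^r)$ partitions of size $D$ and noise with a moment of order $p\ge2$. An oracle inequality with leading constant $1/(1-\theta)$, $\theta N\notin\mathbb N$, is attainable for all of them if and only if $p\lceil\theta N\rceil\ge 2r+6$. Penalized least squares needs $p\ge 2r+6$ for every $N$. If the cells have at least $N\geq3$ points but are otherwise arbitrary, the threshold is $2r+4$, whatever $N$. More generally, we find the exact order of the factor by which the variance term must be inflated, including for the change-point and CART collections.

**Mathematics Subject Classification.** 62G08, 62G35, 62C20.

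**Keywords and phrases.** CART, change-points, heavy tails, model selection, oracle inequalities, regression.

## 1. Introduction

We work in fixed design regression and identify a function with the vector of its values at the design points. The observations are

$$Y_i=s_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $s\in\mathbb R^n$ is unknown and the $\varepsilon_i$ are i.i.d. and centered, with variance at most $\sigma^2$. For a partition $M$ of $\{1,\dots,n\}$ into $|M|$ cells, let $S_M$ be the space of vectors which are constant on each cell. Let $s_M$ and $\hat s_M$ be the orthogonal projections of $s$ and $Y$ on $S_M$. For the Euclidean norm, the quadratic risk of $\hat s_M$ is at most $\|s-s_M\|^2+\sigma^2|M|$. Given a collection $\mathcal M_n$ of partitions and $\theta\in(0,1)$, we look for an estimator $\tilde s$ such that

$$\mathbb E\|s-\tilde s\|^2\le\min_{M\in\mathcal M_n}\Big\{\frac1{1-\theta}\|s-s_M\|^2+K\sigma^2|M|\Big\}\quad\text{for all }s\in\mathbb R^n, \tag{2}$$

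with $K$ as small as possible, and ideally bounded in $n$.

Birgé and Massart [4] obtain such inequalities for Gaussian noise by penalized least squares. Baraud [2] shows that a moment of order $p>2r+6$ is enough when there are $O(D^r)$ models of dimension $D$, with no condition on the cells. Sauvé [13] treats collections of exponential complexity. She assumes exponential moments, and requires all partitions to be built from one partition $M_0$ whose cells contain at least $(\log n)^2$ points. Baraud [3] removes her bound on $\|s\|_\infty$ and covers other linear models. For least squares under polynomial tails, see also the lower bound of Mitchell and van de Geer [11] and the bounds for trees of Xu, Ghosh and Tan [14].

The comparison of [2] and [13] raises a question. *Can a fixed number $N$ of points per cell replace missing moments, and at what rate?* For polynomial collections and $\theta N\notin\mathbb N$, we prove that (2) is attainable with bounded $K$ exactly when

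$$p\,\lceil\theta N\rceil\ \ge\ 2r+6. \tag{3}$$

For $N=1$, Baraud's exponent is therefore optimal among all estimators, and equality is allowed. In general, $N$ points per cell multiply the number of moments by $N$ if the leading constant may exceed $N$. Asking for a smaller leading constant reduces the gain step by step. For instance, with only a finite variance and one partition of each size, three points per cell are necessary and sufficient, and the infimum of the attainable leading constants is $N/(N-2)$.

The closest earlier idea is due to Averkamp and Houdré [1]. They use the fact that the median of an odd number $N$ of variables has about $p(N+1)/2$ moments to obtain Besov rates under symmetric noise. Their Remark 3.5 suggests looking for oracle bounds by this method. Brown, Cai and Zhou [5] obtain adaptive rates from medians over bins of growing size. Condition (3) shows that almost twice the gain of the median is possible, without symmetry or any assumption on $s$.

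To obtain this gain, we compute a pilot estimate of $s_i$ without using a window of $N$ points containing $i$. We then project it on an interval computed from that window. When the pilot is wrong, the interval limits the expected loss, and only the variance is needed for this. When the pilot is right, moving it far takes $\lceil\theta N\rceil$ large perturbations in the same window. We then aggregate models fitted to the projected values.

Several ingredients are borrowed. The projection is a limited translation rule in the sense of Efron and Morris [8]. The pilot uses a bounded loss, as Fearnhead and Rigaill [9] do for change-points. The last step is a form of $Q$-aggregation [7, 12]. Our deviation inequality follows Sauvé's method of truncating a sum of independent squares. The lower bounds are constrained risk arguments in the spirit of Brown and Low [6].

Section 2 sets the framework and Section 3 states the results. Section 4 presents the two tools, a deviation inequality and a gain of moments. The remaining proofs are in Sections 5 to 7.

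## 2. The statistical framework

Throughout, $N\ge1$ and $\theta\in(0,1)$ are fixed, $\sigma$ is known, and

$$j=\lceil\theta N\rceil .$$

The letters $c,C$ denote positive constants which may depend on $N,\theta$ and on the parameters $p,q,r,\Gamma$ below, and on nothing else unless stated. We write $C_N$ for constants which depend only on $N$.

### 2.1. The random perturbations

For $p\ge2$, let $\mathcal P_p$ be the set of centered laws with $\mathbb E|\varepsilon_1|^p\le\sigma^p$. Our main upper bound only uses the condition

$$\mathbb E\varepsilon_1^2\le\sigma^2,\qquad \mathbb E\min_{1\le i\le j}|\varepsilon_i|^q\le\sigma^q. \tag{4}$$

Since $\min_{i\le j}|\varepsilon_i|^{pj}\le\prod_{i\le j}|\varepsilon_i|^p$, every law in $\mathcal P_p$ satisfies (4) with $q=pj$.

### 2.2. The collections of partitions

We call $\mathcal M_n$ *$N$-coarse* if there is a partition $M_0$ with cells of at least $N$ points such that $S_M\subset S_{M_0}$ for all $M\in\mathcal M_n$.

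A *profile* is a nondecreasing function $H$ on the positive integers such that

$$H(D)\ge2D,\qquad H(2D)\le H(D)^2,\qquad H(1)\le n. \tag{5}$$

The collection has profile $H$ if, for every $D$, it contains at most $H(D)$ partitions with at most $D$ cells. For $q\geq2$ we set

$$\kappa_q=\sup_{D\ge1}\frac{\big(D\min\{DH(D),n\}\big)^{2/q}}{D},\qquad \kappa'_q=\sup_{D\ge1}\frac{\big(D\min\{H(D),n\}\big)^{2/q}}{D}. \tag{6}$$

Both numbers are at least $1$.

Fix $r\ge0$ and $\Gamma\ge1$. A collection has *degree $r$* if, for every $D$, it contains at most $\Gamma D^r$ partitions with exactly $D$ cells. For $n\ge2^{r+1}\Gamma$ it then has profile $\Gamma(2D)^{r+1}$, for which

$$\kappa_q\asymp n^{\frac{(2r+6-q)_+}{q(r+2)}},\qquad \kappa'_q\asymp n^{\frac{(2r+4-q)_+}{q(r+1)}}. \tag{7}$$

## 3. The main theorems

We shall apply the results to the two collections studied in [13]. In both, $n=mN$ and $M_0$ consists of $m\ge4$ intervals of $N$ points.

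**Example 1.** The change-point collection contains all partitions into intervals built from $M_0$. It has profile $n^D$.

**Example 2.** Let $m$ be a power of two, and let the cells of $M_0$ be the leaves of a complete binary tree. The CART collection contains the partitions given by its pruned subtrees. By the Catalan bound, it has profile $4^D$.

A *penalized least squares estimator* is $\hat s_{\hat M}$, where $\hat M$ minimizes $\|Y-\hat s_M\|^2+\mathrm{pen}(M)$ for some deterministic function $\mathrm{pen}$ on $\mathcal M_n$.

**Theorem 3.1.** *Let $H$ be a profile, $q>2$ and $p\ge2$.*

*(i) Every $N$-coarse collection with profile $H$ admits an estimator which satisfies (2) with $K=C\kappa_q$ under all noise laws obeying (4).*

*(ii) Let $n\ge8N$ and $\theta N\notin\mathbb N$. There are an $N$-coarse collection with profile $H$ and a symmetric law in $\mathcal P_p$ for which (2) implies $K\ge c\kappa_{pj}$. This holds for every estimator, even one that knows the law.*

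*(iii) Let $n\ge8N$. There is an $N$-coarse collection with profile $H$ for which any penalized least squares estimator satisfying (2) throughout $\mathcal P_p$ has $K\ge c\kappa_p$.*

The optimal factor over $\mathcal P_p$ is thus of order $\kappa_{pj}$. This includes the case $pj=2$, where $\kappa_2=n$ and one takes $\tilde s=Y$. Penalized least squares gains nothing from $N$ beyond constants.

For polynomial collections there is also a criterion for a single law. Given a set $\mathcal P$ of laws, let $K_n(\mathcal P)$ be the infimum of the numbers $K$ such that every $N$-coarse collection of degree $r$ admits an estimator satisfying (2) throughout $\mathcal P$.

**Theorem 3.2.** *Assume $\theta N\notin\mathbb N$.*

*(i) For $p\ge2$, as $n\to\infty$,*
$$K_n(\mathcal P_p)\asymp n^{\frac{(2r+6-pj)_+}{pj(r+2)}}.$$
*In particular $K_n(\mathcal P_p)$ is bounded if and only if (3) holds. If only penalized least squares estimators are allowed, boundedness requires $p\ge2r+6$.*

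*(ii) Let $P$ have finite variance and an even density which is nonincreasing on $(0,\infty)$. Then $K_n(\{P\})$ is bounded if and only if*
$$\mathbb E\min_{1\le i\le j}|\varepsilon_i|^{2r+6}<\infty .$$

For Student noise with $d>2$ degrees of freedom, the condition in (ii) reads $d\lceil\theta N\rceil>2r+6$.

Sauvé [13, Remark 3.3] observes that, under exponential moments, polynomial collections need large cells but no common partition $M_0$. With few moments, $M_0$ becomes essential.

**Theorem 3.3.** *Let $N\ge3$ and $p>2$. Consider the collections with profile $H$ in which every cell of every partition has at least $N$ points.*

*(i) Each of them admits an estimator satisfying (2) throughout $\mathcal P_p$, with leading constant $33$ and $K=C\kappa'_p$.*

*(ii) For $n\ge8N$ and any $\theta\in(0,1)$, there are such a collection and a law in $\mathcal P_p$ for which (2) implies $K\ge c\kappa'_p$, for every estimator.*

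*For collections of degree $r$ with such cells, (2) is attainable with both constants bounded if and only if $p\ge2r+4$.*

We now return to the examples, with noise in $\mathcal P_p$ and $\theta N\notin\mathbb N$. The upper bounds follow from (6), and the lower bounds are proved in Section 7.

**Example 1.** The best factor $K$ in (2) is of order $n^{2/(pj)}$.

**Example 2.** The best factor $K$ in (2) is of order $(n\log n)^{2/(pj)}/\log n$.

It is suggested in [13] that no moment of fixed order suffices for exponential collections. For fixed $N$, these rates confirm this for all estimators.

**Remark 3.4.** The estimator $\tilde s$ yields a selected partition. Let $\hat M$ minimize $\|\hat s_M-\tilde s\|$. The triangle inequality gives
$$\mathbb E\|s-\hat s_{\hat M}\|^2\le2\min_M\mathbb E\|s-\hat s_M\|^2+8\,\mathbb E\|s-\tilde s\|^2 .$$
So $pN\ge2r+6$ is also the exact condition for selecting among the ordinary least squares histograms with bounded constants.

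**Remark 3.5.** We do not optimize the dependence of the constants on $N$, and we do not address computation. Two boundary cases remain open. When $\theta N$ is an integer, Theorem 3.1 only places the optimal factor between $c\kappa_{p(j+1)}$ and $C\kappa_{pj}$. Theorem 3.3(i) does not cover cells of two points.

## 4. A deviation inequality and a gain of moments

By rescaling, we assume from now on that $\sigma=1$. We write $B_M=\|s-s_M\|^2$, $\Pi_T$ for the orthogonal projection on $T$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $D_M$ be the smallest power of two which is at least $|M|$, and put

$$w(D)=\log(2DH(D)),\qquad w_M=w(D_M).$$

Then $\sum_Me^{-w_M}\le1$, and $w(2D)\le2w(D)$ by (5).

### 4.1. The deviation inequality

Let $q>2$, and let $\zeta$ be a centered variable with $\mathbb E|\zeta|^q\le1$. Let $x\in\mathbb R^n$ have independent coordinates, each either zero or distributed as $\zeta$. At a level $L\ge3$ we split $x=x^\flat+x^\sharp$, where

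$$x_i^\flat=x_i\mathbf 1_{|x_i|\le L}-\mathbb E\big(x_i\mathbf 1_{|x_i|\le L}\big).$$

The $x_i^\sharp$ are centered, with variance at most $v(L)=\mathbb E(\zeta^2\mathbf 1_{|\zeta|>L})$.

**Lemma 4.1.** *Let $T$ be spanned by one vector and the indicators of $d\ge1$ disjoint sets. For all $y\ge0$,*
$$\mathbb P\Big(\|\Pi_Tx^\flat\|^2\ge C\Big(d+\frac{L^2}{\log L}\,y\Big)\Big)\le e^{-y}.$$

The division by $\log L$, familiar for Bernoulli variables [10], is what lets us reach equality in (3).

*Proof.* Put $\omega=L^2/\log L$. We have $|x_i^\flat|\le2L$ and $\mathbb E(x_i^\flat)^2\le1$. If $2L|\lambda|\le\log L$, then $\mathbb Ee^{\lambda x_i^\flat}\le1+\lambda^2L/2$. Otherwise we use $\mathbb Ee^{\lambda x_i^\flat}\le e^{2L|\lambda|}$. In both cases the bound is at most $e^{4\omega\lambda^2}$.

Let $\xi=\langle a,x^\flat\rangle$ with $\|a\|=1$. Then $\mathbb Ee^{\lambda\xi}\le e^{4\omega\lambda^2}$, and integrating $\lambda$ against a Gaussian law gives $\mathbb Ee^{\xi^2/(32\omega)}\le\sqrt2$. The Marcinkiewicz–Zygmund inequality gives $\|\xi\|_q^2\le C\sum_i a_i^2\|x_i^\flat\|_q^2\le C$. For $\lambda=(1-2/q)/(32\omega)$, Hölder's inequality yields

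$$\mathbb Ee^{\lambda\xi^2}\le1+\lambda\,\mathbb E\big(\xi^2e^{\lambda\xi^2}\big)\le1+\sqrt2\,\lambda\|\xi\|_q^2\le e^{C\lambda}.$$

Now $\|\Pi_Tx^\flat\|^2$ is the sum of $d$ independent such squares and at most one more. By the Cauchy–Schwarz inequality, $\mathbb E\exp(\lambda\|\Pi_Tx^\flat\|^2/2)\le e^{C\lambda d}$. Markov's inequality concludes. ∎

We next choose the levels. Let $(h(D),\kappa)$ be either $(DH(D),\kappa_q)$ or $(H(D),\kappa'_q)$. Let $D_0$ be the smallest power of two with $h(D_0)\ge n$, and put

$$\nu(D)=\min\{h(D),n\},\qquad L_D=3\sqrt{\kappa\min\{D,D_0\}}.$$

For each $M$, let $T_M$ be a deterministic space spanned by one vector and the indicators of at most $3|M|$ disjoint sets. In any term indexed by $M$, the splitting of $x$ is done at level $L_{D_M}$.

**Lemma 4.2.** *We have $w_M\le C\kappa|M|$ and*

$$\mathbb E\max_M\big(\|\Pi_{T_M}x^\flat\|^2-C\kappa|M|\big)_+\le C,\qquad \sum_{D=1,2,4,\dots,D_0}\nu(D)\,v(L_D)\le C\kappa. \tag{8}$$

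*In the case $h(D)=DH(D)$, moreover,*

$$\mathbb E\max_M\big(\|\Pi_{T_M}x\|^2-C\kappa_q|M|\big)_+\le C\kappa_q. \tag{9}$$

*Proof.* In this proof $D$ is a power of two. By (6), $D\nu(D)\le(\kappa D)^{q/2}$. For $D\le D_0$, (5) and the minimality of $D_0$ give $H(D)\le\nu(D)^2$, so
$$w(D)\le2\log(2D\nu(D))\le2q\log L_D .$$
For $D>D_0$ we have $w(D)\le(D/D_0)w(D_0)$. Hence, for every $D$,
$$w(D)\,L_D^2/\log L_D\le18q\,\kappa D .$$
This proves the bound on $w_M$. Integrating Lemma 4.1 over $y\ge w_M+2\log L_{D_M}$ gives
$$\mathbb E\big(\|\Pi_{T_M}x^\flat\|^2-C\kappa|M|\big)_+\le Ce^{-w_M},$$
and summing over $M$ proves the first part of (8). The sum in the second part is at most
$$\kappa\,\mathbb E\Big(\zeta^2\sum_{D:\,\kappa D<\zeta^2}(\kappa D)^{q/2-1}\Big)\le C\kappa\,\mathbb E|\zeta|^q .$$

For (9) it remains to bound $\mathbb E\max_M\|\Pi_{T_M}x^\sharp\|^2$. The partitions with $D_M=D<D_0$ contribute at most $H(D)(3D+1)v(L_D)\le4\nu(D)v(L_D)$. Those with $D_M\ge D_0$ share the same $x^\sharp$, so together they contribute at most $\mathbb E\|x^\sharp\|^2\le\nu(D_0)v(L_{D_0})$. We conclude by (8). ∎

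### 4.2. The gain of moments

Put
$$\rho(t)=1-e^{-t^2/200},\qquad \ell(t)=\min\{t^2,1\},$$
and fix a scale $R\ge1$. Let $E$ be a random set, independent of $\varepsilon$, which contains each index independently with probability $1/(N+1)$. The *pilot* $\hat u^E$ is obtained by minimizing

$$\sum_{i\in E}\rho\Big(\frac{u_i-Y_i}R\Big)+K_0(|M|+w_M)$$

over $M\in\mathcal M_n$ and $u\in S_M$. The minimum is attained. We break ties by a fixed rule and use the value $0$ on cells that miss $E$.

**Lemma 4.3.** *Let $K_0$ be a suitable constant depending only on $N$. There is a number $\mu$, depending only on $R$ and the noise law, such that $|\mu|\le5R$ and, for every $M\in\mathcal M_n$,*
$$\mathbb E\sum_{i=1}^n\ell\Big(\frac{\hat u^E_i-s_i-\mu}R\Big)\le C_N\Big(\frac{B_M}{R^2}+|M|+w_M\Big).$$

The sum includes the indices outside $E$, which are the ones we shall use.

Assume now that $\mathcal M_n$ is $N$-coarse. Order each cell of $M_0$ cyclically, and let the *window* $W_i$ consist of $i$ and its $N-1$ successors. Give the indices independent uniform colours among $N+1$, and compute a pilot from each colour class. Let $\hat u_i$ be the value at $i$ of the pilot of the first colour absent from $W_i$. Given the colours, $\hat u_i$ is independent of $\varepsilon_{W_i}=(\varepsilon_l)_{l\in W_i}$.

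For $y\in\mathbb R^N$, write $\bar y$ for its mean and $\mathrm{sd}(y)=(N^{-1}\sum_l(y_l-\bar y)^2)^{1/2}$. Put

$$\gamma=\sqrt{\frac{j-1}{N-j+1}},\qquad\text{so that}\qquad 1+\gamma^2=\frac N{N-j+1}<\frac1{1-\theta}. \tag{10}$$

Let $Z_i$ be the projection of $\hat u_i$ on the interval with center $\bar Y_{W_i}$ and half-length $\gamma\,(\mathrm{sd}(Y_{W_i})-R)_+$.

**Lemma 4.4.** *Under (4) we can write $Z_i=\bar s_{W_i}+\eta_i+e_i$ with the following properties. Each $\eta_i$ is the same deterministic function of $\varepsilon_{W_i}$, and $\|\eta_i\|_q\le C_NR$. For all $\alpha\in(0,1)$ and $M\in\mathcal M_n$,*

$$\mathbb E\|e\|^2\le(1+\alpha)\gamma^2B_{M_0}+\frac{C_N}\alpha\Big(\frac{B_M}{R^2}+|M|+w_M\Big).$$

## 5. Proof of Lemmas 4.3 and 4.4

### 5.1. Proof of Lemma 4.3

Dividing the data by $R$, we may assume $R=1$. Let $\Lambda(t)=\mathbb E\rho(t-\varepsilon_1)$. We have $|\rho'|\le0.1$, $|\rho''|\le0.01$ and $|\rho^{(4)}|\le3\cdot10^{-4}$. Since the noise is centered with variance at most $1$, Taylor's formula gives
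$$|\Lambda-\rho|\le0.005,\qquad|\Lambda''-\rho''|\le1.5\cdot10^{-4}.$$
Hence $\Lambda(0)\le0.005$, $\Lambda\ge0.11$ outside $(-5,5)$, and $\Lambda''\ge0.006$ on $[-5,5]$. So $\Lambda$ has a unique minimizer $\mu\in(-5,5)$, and for all $t$

$$\ell(t)/400\le\Lambda(\mu+t)-\Lambda(\mu)\le\ell(t),\qquad|\Lambda'(\mu+t)|\le\sqrt{\ell(t)}. \tag{11}$$

Put $c_0=1/(400(N+1))$, $\ell_i(t)=\ell(t-s_i-\mu)$ and
$$V_i(t)=\mathbf 1_{i\in E}\{\rho(t-Y_i)-\rho(\mu-\varepsilon_i)\}.$$
The processes $V_i$ are independent, with $c_0\ell_i\le\mathbb EV_i\le\ell_i$ and $V_i^2\le\ell_i\le1$.

*One cell.* For a nonempty set $J$, let $G=\sum_{i\in J}\ell_i$ and $\Delta_J=c_0G/2-\sum_{i\in J}V_i$. We claim that

$$\mathbb E\sup_{t\in\mathbb R}e^{c_0\Delta_J(t)/8}\le C_0, \tag{12}$$

where $C_0$ depends only on $N$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{c_0\Delta_J(t)/4}\le e^{-c_0^2G(t)/16}$. A Lipschitz function $F$ satisfies $\sup F\le F(0)+\int|F'|$. By the Cauchy–Schwarz inequality, the left side of (12) is therefore at most

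$$1+\int_{\mathbb R}\|\Delta_J'(t)\|_2\,e^{-c_0^2G(t)/32}\,dt. \tag{13}$$

Consider first the set $\{G\ge|J|/4\}$. We have
$$\int\|\rho'(t-\varepsilon_1)\|_2\,dt\le\Big(\pi\,\mathbb E\int(1+t^2)\rho'(t-\varepsilon_1)^2dt\Big)^{1/2},$$
which is bounded by an absolute constant because $\mathbb E\varepsilon_1^2\le1$. So $\int\|\Delta_J'\|_2\le C_N|J|$, and this set contributes at most $C_N|J|e^{-c_0^2|J|/128}$ to (13). This is bounded in $|J|$.

On the complementary set, we bound the mean of $\Delta_J'$ by (11) and its variance by independence:
$$\|\Delta_J'(t)\|_2\le2\sum_{i\in J}\sqrt{\ell_i(t)}+\sqrt{|J|}\le\sqrt{|J|}\,\big(1+2\sqrt{G(t)}\big).$$
Since $\sqrt\ell$ is subadditive, $|J|\,\ell(t-t')\le2G(t)+2G(t')$. The set $\{G<|J|/4,\ G\le k\}$ thus has diameter at most $2\sqrt{k/|J|}$. Splitting according to $k-1\le G<k$, the contribution to (13) is at most
$$\sum_{k\ge1}2\sqrt k\,(1+2\sqrt k)\,e^{-c_0^2(k-1)/32}.$$
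This proves (12).

*All partitions.* Let $\Delta_M=\sum_{J\in M}\sup_t\Delta_J(t)$ and $K_0=8c_0^{-1}\max\{1,\log C_0\}$. Put
$$\Delta^*=\max_M\{\Delta_M-K_0(|M|+w_M)\}.$$
The cells of a partition are independent, so (12) gives $\mathbb Ee^{c_0\Delta^*/8}\le\sum_Me^{-w_M}\le1$. Hence $\mathbb E\Delta^*\le0$. Comparing the pilot with $u=s_M+\mu\mathbf 1\in S_M$ gives

$$\frac{c_0}2\sum_i\ell_i(\hat u_i^E)\le\Delta^*+\sum_iV_i(u_i)+K_0(|M|+w_M).$$

We take expectations and use $\sum_i\mathbb EV_i(u_i)\le B_M$. ∎

### 5.2. Proof of Lemma 4.4

Let $\eta_i$ be the projection of $\mu$ on the interval with center $\bar\varepsilon_{W_i}$ and half-length $\gamma(\mathrm{sd}(\varepsilon_{W_i})-R)_+$. This defines $e_i$.

*The moments of $\eta_i$.* Suppose $y\in\mathbb R^N$ has at most $j-1$ nonzero coordinates. The Cauchy–Schwarz inequality gives $\bar y^2\le\frac{j-1}N(\bar y^2+\mathrm{sd}(y)^2)$, that is, $|\bar y|\le\gamma\,\mathrm{sd}(y)$. For general $y$, let $y_j^*$ be the $j$-th largest of the $|y_l|$. Separating the $j-1$ largest coordinates, and using that $\mathrm{sd}$ is a seminorm, we obtain

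$$|\bar y|-\gamma\,\mathrm{sd}(y)\le(1+\gamma)\,y_j^* .$$

The projection of $\mu$ on an interval is bounded in absolute value by the larger of $|\mu|$ and the distance from $0$ to the interval. Therefore
$$|\eta_i|\le(5+\gamma)R+(1+\gamma)(\varepsilon_{W_i})_j^* .$$
By (4), the $q$-th moment of $(\varepsilon_{W_i})^*_j$ is at most $\binom Nj$. Hence $\|\eta_i\|_q\le C_NR$.

*The error $e$.* Write $[z]_a$ for the projection of $z$ on $[-a,a]$. Then
$$\big|[z]_a-[z']_{a'}\big|\le|a-a'|+\min\{|z-z'|,2a'\}.$$
With $d_i=\hat u_i-\bar s_{W_i}-\mu$, it follows that
$$|e_i|\le\gamma\,\mathrm{sd}(s_{W_i})+e_i',\qquad e_i'=\min\big\{|d_i|,\ 2\gamma(\mathrm{sd}(\varepsilon_{W_i})-R)_+\big\}.$$
Each window lies in one cell of $M_0$, and each index lies in $W_i$ for exactly $N$ values of $i$. Hence

$$\sum_i\mathrm{sd}(s_{W_i})^2\le B_{M_0}\le B_M. \tag{14}$$

The variable $d_i$ is independent of $\varepsilon_{W_i}$, and $\mathbb E\,\mathrm{sd}(\varepsilon_{W_i})^2\le1$. By Markov's inequality,
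$$\mathbb E(e_i'^2\mid d_i)\le\min\{d_i^2/R^2,4\gamma^2\}\le(1+4\gamma^2)\,\ell(d_i/R).$$
Moreover,
$$\ell(d_i/R)\le2\ell\Big(\frac{\hat u_i-s_i-\mu}R\Big)+\frac{2N}{R^2}\,\mathrm{sd}(s_{W_i})^2 .$$
Applying (14), and Lemma 4.3 to each of the $N+1$ pilots, we get $\mathbb E\|e'\|^2\le C_N(B_M/R^2+|M|+w_M)$. Finally, $\|e\|^2\le(1+\alpha)\gamma^2B_{M_0}+2\alpha^{-1}\|e'\|^2$. ∎

## 6. Proof of the upper bounds

### 6.1. Proof of Theorem 3.1(i)

Let $C_N$ be the constant of Lemma 4.4. By (10), we can choose $\alpha\in(0,1/2)$ and then $R\geq1$, depending only on $N$ and $\theta$, such that

$$1+\frac{(1+\alpha)\gamma^2+C_N/(\alpha R^2)}{1-2\alpha}\le\frac1{1-\theta}. \tag{15}$$

*The estimator.* Let $\mathrm{pen}(M)=K_1\kappa_q|M|$, where $K_1$ is fixed below. For a finitely supported probability $\lambda$ on the pairs $(M,u)$ with $u\in S_M$, put $u_\lambda=\int u\,d\lambda$ and

$$Q(\lambda)=(1-\alpha)\|Z-u_\lambda\|^2+\int\big\{\alpha\|Z-u\|^2+\mathrm{pen}(M)\big\}\,d\lambda .$$

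The minimum of $Q$ is attained. Indeed, by convexity one atom per partition suffices. Along a minimizing sequence $\int\|u\|^2d\lambda$ stays bounded. After extracting a subsequence, each atom either converges or has vanishing weight and vanishing contribution to $u_\lambda$.

Let $\hat\lambda$ be a minimizer and $\hat v=u_{\hat\lambda}$, which is unique by strict convexity. We define $\tilde s$ by adding to $\hat v$ the constant vector that makes its mean equal to that of $Y$.

*A pathwise bound.* Fix $M$. Put $b=\mathbb E\eta_1$, $x=\eta-b\mathbf 1$, $g=s_M+b\mathbf 1$ and $d=\hat v-g$. On the segment from $\hat\lambda$ to the point mass at $(M,g)$, the function $Q$ is quadratic with leading coefficient $(1-\alpha)\|d\|^2$, and its derivative at $\hat\lambda$ is nonnegative. So
$$Q(\hat\lambda)+(1-\alpha)\|d\|^2\le\|Z-g\|^2+\mathrm{pen}(M).$$
Expanding the squares around $g$ gives

$$2(1-\alpha)\|d\|^2+\int\big\{\alpha\|u-g\|^2+\mathrm{pen}(M')\big\}\,d\hat\lambda(M',u)\le2\langle Z-g,d\rangle+\mathrm{pen}(M).$$

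The vectors $(\bar s_{W_i})_i$ and $s$ have the same sum on each cell of $M_0$, and $d\in S_{M_0}$. Therefore $\langle Z-g,d\rangle=\langle s-s_M+x+e,d\rangle$. Since $\|\hat v-s-b\mathbf 1\|^2=B_M+\|d\|^2-2\langle s-s_M,d\rangle$, we obtain

$$\begin{aligned}\|\hat v-s-b\mathbf 1\|^2\le{}&B_M+\mathrm{pen}(M)+2\langle e,d\rangle-(1-2\alpha)\|d\|^2\\&+\int\big\{2\langle x,u-g\rangle-\alpha\|u-g\|^2-\mathrm{pen}(M')\big\}\,d\hat\lambda .\end{aligned}$$

Here $u-g$ belongs to the deterministic space $T_{M'}=S_{M'}+\mathbb Rs_M$. Hence

$$\|\hat v-s-b\mathbf 1\|^2\le B_M+\mathrm{pen}(M)+\frac{\|e\|^2}{1-2\alpha}+\max_{M'}\Big\{\frac{\|\Pi_{T_{M'}}x\|^2}\alpha-\mathrm{pen}(M')\Big\}. \tag{16}$$

*Expectations.* Each window meets at most $2N-2$ others. The indices can thus be split into $2N-1$ classes, within each of which the windows are disjoint. Accordingly $x$ is a sum of $2N-1$ vectors with independent coordinates, each zero or distributed as $\eta_1-b$. After division by $2C_NR$, (9) applies to each of these vectors. For $K_1$ large enough, the last term of (16) therefore has expectation at most $C\kappa_q$.

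Lemma 4.4, the choice (15) and the bound $w_M\le C\kappa_q|M|$ now give
$$\mathbb E\|\hat v-s-b\mathbf 1\|^2\le\frac{B_M}{1-\theta}+C\kappa_q|M| .$$
The vectors $\tilde s-s$ and $\hat v-s-b\mathbf 1$ have the same component orthogonal to $\mathbf 1$. The component of $\tilde s-s$ along $\mathbf 1$ is that of $\varepsilon$, which adds at most $1$ to the risk. This proves (2). Averaging $\tilde s$ over the colourings removes the randomization without increasing the risk. ∎

The upper bounds of Theorem 3.2 follow from (7). For part (ii), take $q=2r+6$ and $\sigma$ large enough for (4) to hold.

### 6.2. Proof of Theorem 3.3(i)

Split each cell $J$ of each partition into three groups $J_1,J_2,J_3$ of at least $|J|/5$ points. Let $\check s_M$ be equal on $J$ to the median of the three group means of $Y$. We select $\hat M$ by minimizing $\|Y-\check s_M\|^2+K_2\kappa'_p|M|$, and take $\tilde s=\check s_{\hat M}$.

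Put $\beta_J^2=\sum_{i\in J}(s-s_M)_i^2$ and $\xi_{J,l}=|J_l|^{-1/2}\sum_{i\in J_l}\varepsilon_i$. Define

$$X=\sum_{J\in M}\sum_{l<l'}|\xi_{J,l}\,\xi_{J,l'}|,\qquad U=\sum_{J\in M}\sum_l\frac{\beta_J|\xi_{J,l}|}{\sqrt{B_M}},\qquad V=\frac{|\langle\varepsilon,s-s_M\rangle|}{\sqrt{B_M}},$$

with $U=V=0$ if $B_M=0$. Let $\Theta_M=X+U^2+V^2$. We regard all four quantities as functions of $\varepsilon$.

Let $m_J$ be the median of the $|\xi_{J,l}|$. On $J$ we have $\sqrt{|J|}\,|\check s_M-s_M|\le\sqrt5(\beta_J+m_J)$. Also $\sum_Jm_J^2\le X$ and $\sum_{J,l}m_J|\xi_{J,l}|\le2X$. Consequently
$$B_M\le\|\check s_M-s\|^2\le11B_M+10\Theta_M$$
and
$$2|\langle\varepsilon,\check s_M-s\rangle|\le2\sqrt{B_M}\,(V+\sqrt5U)+4\sqrt5X\le\tfrac12\|\check s_M-s\|^2+20\Theta_M .$$
The definition of $\hat M$ then gives, for every $M$,

$$\|\tilde s-s\|^2\le33B_M+70\Theta_M+2K_2\kappa_p'|M|+2\big(20\Theta_{\hat M}-K_2\kappa'_p|\hat M|\big).$$

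It suffices to prove that

$$\mathbb E\max_M(\Theta_M-C\kappa_p'|M|)_+\le C\kappa_p' . \tag{17}$$

Let $T_M$ be spanned by $s-s_M$ and the indicators of the groups. Then $\Theta_M(z)\le5\|\Pi_{T_M}z\|^2$ for all $z\in\mathbb R^n$. We use Lemma 4.2 with $x=\varepsilon$, $q=p$ and $h=H$. For $D_M\ge D_0$,
$$\Theta_M\le10\|\Pi_{T_M}\varepsilon^\flat\|^2+10\|\varepsilon^\sharp\|^2 .$$
The last term is common to these partitions and has mean at most $10\nu(D_0)v(L_{D_0})$.

For $D_M=D<D_0$, write $v=v(L_D)\le1$. The inequality $|\xi\xi'|\le|\xi^\flat\xi'^\flat|+|\xi^\flat\xi'^\sharp|+|\xi^\sharp\xi'|$ gives
$$\Theta_M(\varepsilon)\le2\Theta_M(\varepsilon^\flat)+X'+2U(\varepsilon^\sharp)^2+2V(\varepsilon^\sharp)^2 .$$
Here $X'$ is a sum of independent terms, one per cell. Each term is a sum of six products of two independent factors, and has $L^2$ norm at most $6\sqrt v$. Thus

$$\mathbb EX'\le6D,\quad\mathrm{Var}\,X'\le36Dv,\quad\mathbb EU(\varepsilon^\sharp)\le3\sqrt D,\quad\mathrm{Var}\,U(\varepsilon^\sharp)\le3v,\quad\mathbb EV(\varepsilon^\sharp)^2\le v .$$

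We use $X'\le\mathbb EX'+D+(X'-\mathbb EX')^2/(4D)$ and $U^2\le2(\mathbb EU)^2+2(U-\mathbb EU)^2$. This gives
$$\Theta_M\le10\|\Pi_{T_M}\varepsilon^\flat\|^2+CD+R_M,\qquad R_M\ge0,\quad\mathbb ER_M\le Cv(L_D).$$
There are at most $H(D)=\nu(D)$ such partitions. So (17) follows from (8). ∎

## 7. Proof of the lower bounds

### 7.1. Two lemmas

Fix an estimator $\tilde s$ and a vector $s^0$. Let $I$ be a set of $j$ indices. For $y\in\mathbb R^I$, let $\phi_I(y)^2$ be the expectation of $\sum_{i\in I}(\tilde s_i-s_i^0)^2$ when the data are $s^0+y$ on $I$ and $s^0+\varepsilon$ elsewhere. For $t>0$ and $\delta\in(0,1]$, put
$$\mathcal A_I(t)=\{y:\phi_I(y)\ge\delta t\sqrt j/8\}.$$
For pairwise disjoint sets $I$ and any numbers $t_I>0$, the risk at $s^0$ is at least

$$\sum_I\mathbb E\phi_I(\varepsilon_I)^2\ \ge\ \frac{\delta^2}{64}\sum_It_I^2\;\mathbb P\big(\varepsilon_I\in\mathcal A_I(t_I)\big). \tag{18}$$

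**Lemma 7.1.** *Let $z\in[t,\infty)^I$, extended by zero outside $I$. If the risk at $s^0+z$ is at most $(1-\delta/2)jt^2$, then $\mathbb P(z+\varepsilon_I\in\mathcal A_I(t))\ge\delta/4$.*

*Proof.* Condition on $z+\varepsilon_I=y\notin\mathcal A_I(t)$. By the triangle inequality in $L^2$, the conditional risk is at least $(\|z\|-\phi_I(y))^2\ge(1-\delta/4)jt^2$. Such values of $y$ therefore have probability at most $(1-\delta/2)/(1-\delta/4)\le1-\delta/4$. ∎

These arguments hold for any positive integer $j$, and so does the next lemma.

**Lemma 7.2.** *Let $u$ belong to a model of the collection with at most two cells. Suppose there are $\nu$ disjoint sets $I$ of $j$ points, and partitions $M_I\in\mathcal M_n$ with at most $D$ cells, such that*

$$\frac1{1-\theta}\,\mathrm{dist}(u+\mathbf 1_I,S_{M_I})^2\le(1-\delta)j. \tag{19}$$

*Then, for some symmetric law in $\mathcal P_p$, (2) implies $K\ge c(\delta,j)\,(D\nu)^{2/(pj)}/D$.*

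*Proof.* Let $t=(D\nu)^{1/(pj)}$ and $a=\delta t^{-p}/(5j)$. Let the noise equal $\pm t$ with probability $a/2$ each, and $0$ otherwise. Take $s^0=tu$.

If $KD>\delta jt^2/2$, we are done. Otherwise (2) and (19) allow us to apply Lemma 7.1 to $z=t\mathbf 1_I$. Since $\mathbb P(\varepsilon_I\ne0)\le\delta/5$, we must have $t\mathbf 1_I\in\mathcal A_I(t)$. By (2) at $s^0$ and (18),
$$2K\ge\frac{\delta^2}{64}\,\nu t^2(a/2)^j=c(\delta,j)\,t^2/D .\qquad∎$$

Let $\theta N\notin\mathbb N$, so that $j=\lceil\theta N\rceil>\theta N$. If $I$ lies in a cell of $M_I$ with exactly $N$ points, then (19) holds with

$$u=0,\qquad1-\delta=\frac{1-j/N}{1-\theta}<1. \tag{20}$$

This gives the lower bounds in Examples 1 and 2, with $\nu=m$ and respectively $D=3$ and $D=1+\log_2m$.

### 7.2. Proof of Theorem 3.1(ii), (iii) and Theorem 3.2(i)

Let $1\le D\le n/(8N)$ and $1\le k\le n/(4ND)$. Choose sizes $d_1,\dots,d_k$ in $\{D+1,\dots,2D\}$, using each value at most $\lceil k/D\rceil$ times. Let $M_0$ consist of $\nu=\sum_l(d_l-1)\ge kD$ small cells of $N$ points and one remaining cell, which has at least $n/2$ points.

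The collection contains the trivial partition and $k$ others. The $l$-th of these consists of $d_l-1$ small cells reserved for it, and the complement of their union. By Lemma 7.2 and (20), there is a symmetric law in $\mathcal P_p$ under which every estimator has

$$K\ge c\,(D^2k)^{2/(pj)}/D. \tag{21}$$

We claim that a penalized least squares estimator satisfying (2) throughout $\mathcal P_p$ has

$$K\ge c\,(D^2k)^{2/p}/D. \tag{22}$$

Put $t=(D\nu)^{1/p}$. We may assume $2KD<Nt^2/2$. Let $J$ be a small cell and $M_J$ the partition for which it is reserved. Take zero noise and $s=t\mathbf 1_J$. Every other partition has loss at least $Nt^2/2$, so (2) forces the selection of $M_J$. Hence
$$\mathrm{pen}(M_J)\le\mathrm{pen}(M)+Nt^2\quad\text{for all }M .$$
It follows that $\|\hat s_{\hat M}\|^2\ge\|\hat s_{M_J}\|^2-Nt^2$, whatever the data.

Now take $s=0$, and noise equal to $\pm2Nt$ with probability $a/2$ each and $0$ otherwise, where $a=(2Nt)^{-p}$. A given small cell contains exactly one nonzero perturbation with probability at least $a/2$. Since $\nu a\le1$, some small cell does so with probability at least $\nu a/4$. The loss is then at least $3Nt^2$. Thus $K\ge ct^2/D$, which proves (22).

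To obtain Theorem 3.1(ii) and (iii), take
$$k=\big\lfloor\min\{H(D)/2,\ n/(4ND)\}\big\rfloor .$$
The collection has profile $H$, and $kD\ge c\min\{DH(D),n\}$. It remains to optimize over $D$. The restriction $D\le n/(8N)$ changes the suprema in (6) by at most a constant factor, because $H(D)\ge2D$ and $D^{2/q-1}$ is nonincreasing.

To obtain Theorem 3.2(i), take $k=D\lfloor D^r\rfloor$, so that the collection has degree $r$. Then use (21) and (22) with $D=1$ and with $D=\lfloor(n/(8N))^{1/(r+2)}\rfloor$. ∎

### 7.3. Proof of necessity in Theorem 3.2(ii)

Let $\varphi$ be the density, scaled to have variance $1$, and let $K>\sup_nK_n(\{P\})$. Fix $D^*$. For $n$ large, consider the trivial partition together with, for each $2\le D\le D^*$, $\lfloor D^r\rfloor$ partitions having $D-1$ reserved small cells as above. This collection is $N$-coarse and has degree $r$. Take an estimator satisfying (2), $s^0=0$, and $\delta$ as in (20).

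Choose a set $I$ of $j$ points in each small cell. If its partition $M_I$ has $D$ cells, put $t=t_D=(8(K+j)D/\delta)^{1/2}$. By continuity and homogeneity, there is $a\in(0,1)$, depending only on $N$ and $\theta$, such that
$$\frac{\mathrm{dist}(z,S_{M_I})^2}{1-\theta}\le\Big(1-\frac{3\delta}4\Big)jt^2\quad\text{for all }z\in[t,(1+a)t]^I .$$
Since $KD\le\delta t^2/8$, Lemma 7.1 applies to all these $z$. Also $\mathbb P(\max_{i\in I}|\varepsilon_i|>t)\le j/t^2\le\delta/8$. Hence
$$\mathbb P\big(z+\varepsilon_I\in\mathcal A_I(t)\cap[0,3t]^I\big)\ge\delta/8 .$$

Integrating over $z$ shows that $\mathcal A_I(t)\cap[0,3t]^I$ has Lebesgue measure at least $(at)^j\delta/8$. By monotonicity of $\varphi$, we get $\mathbb P(\varepsilon_I\in\mathcal A_I(t))\ge c(t\varphi(3t))^j$. Now (18) gives

$$K\ge c\sum_{D=2}^{D^*}D^{r+1}\,t_D^2\,\big(t_D\varphi(3t_D)\big)^j .$$

Let $D^*\to\infty$ and compare the series with an integral. Since $t_D$ is proportional to $\sqrt D$, and $x\varphi(x)\le1$ near zero, we obtain $\int_0^\infty x^{2r+5}(x\varphi(x))^jdx<\infty$. Hardy's inequality states that, for $b>0$ and $j\ge1$,

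$$\int_0^\infty x^{b-1}\Big(\int_x^\infty\varphi\Big)^jdx\le\Big(\frac jb\Big)^j\int_0^\infty x^{b-1}(x\varphi(x))^j\,dx .$$

For $b=2r+6$, its left side is a constant multiple of $\mathbb E\min_{i\le j}|\varepsilon_i|^{2r+6}$. ∎

### 7.4. Proof of Theorem 3.3(ii)

Let $1\le D\le n/(8N)$ and $1\le k\le n/2$, and choose $d_1,\dots,d_k$ as in Section 7.2. Let $F=\{1,\dots,\lfloor n/2\rfloor\}$ and take distinct points $i_1,\dots,i_k$ outside $F$.

The collection contains $\{F,F^c\}$ and $k$ other partitions. The $l$-th has the cell $F^c\setminus\{i_l\}$, and cuts $F\cup\{i_l\}$ into $d_l-1$ cells of at least $N$ points. The vectors $\mathbf 1_F$ and $\mathbf 1_{F\cup\{i_l\}}$ then both belong to models of the collection, and they differ at a single point. Lemma 7.2 applies with $u=\mathbf 1_F$, the singletons $I=\{i_l\}$ and $\delta=1$. It gives
$$K\ge c\,(Dk)^{2/p}/D .$$

Taking $k=\lfloor\min\{H(D),n\}/2\rfloor$ and optimizing over $D$ proves (ii). Taking instead $D=\lfloor(n/(8N))^{1/(r+1)}\rfloor$ and $k=D\lfloor D^r\rfloor$ gives, for large $n$, a collection of degree $r$ with
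$$K\ge c\,n^{\frac{2r+4-p}{p(r+1)}} .$$
Together with part (i) and (7), this proves the last assertion of the theorem. ∎

## References

[1] R. Averkamp and C. Houdré. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *The Annals of Statistics*, 33(5):2164–2193, 2005.

[2] Y. Baraud. Model selection for regression on a fixed design. *Probability Theory and Related Fields*, 117:467–493, 2000.

[3] Y. Baraud. A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. *Bernoulli*, 16(4):1064–1085, 2010.

[4] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3(3):203–268, 2001.

[5] L. D. Brown, T. T. Cai and H. H. Zhou. Robust nonparametric estimation via wavelet median regression. *The Annals of Statistics*, 36(5):2055–2084, 2008.

[6] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24(6):2524–2535, 1996.

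[7] D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40(3):1878–1905, 2012.

[8] B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association*, 66:807–815, 1971.

[9] P. Fearnhead and G. Rigaill. Changepoint detection in the presence of outliers. *Journal of the American Statistical Association*, 114:169–183, 2019.

[10] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 311–319, 1998.

[11] C. Mitchell and S. van de Geer. Optimal oracle inequalities for model selection. arXiv:0806.4140, 2008.

[12] P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *The Annals of Statistics*, 40(2):639–665, 2012.

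[13] M. Sauvé. Histogram selection in non Gaussian regression. *ESAIM: Probability and Statistics*, 13:70–86, 2009.

[14] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
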